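\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\pol}{\mathcal{P}_d}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[1]{\langle#1\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\title{\LARGE \bf On the number of noisy measurements needed to remain in a target ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-triggered practical stabilization with bounded inputs and state measurements of accuracy $\eps$ is studied for exactly known, undisturbed systems.
A recent Lyapunov-based scheme keeps the state in a target ball of radius $r$ with a number of measurements that grows linearly in the elapsed time $T$.
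This note investigates how far that number can be reduced.
Consider a linear system that is globally stabilizable by bounded inputs and whose largest Jordan block on the imaginary axis has size $d+1\geq2$.
Suppose that $r/\eps=\prod_{j=1}^d(q^j+1)+\prod_{j=1}^d(q^j-1)-1$ with $q\geq5/2$.
Then every controller, whatever its memory and triggering rule, needs $\log_qT-O(1)$ measurements in the worst case.
If zero is the only eigenvalue on the imaginary axis, $\log_qT+O(1)$ measurements at times fixed in advance suffice, so the minimum is determined up to an additive constant.
Two-sided bounds are derived for oscillatory modes and for smaller ratios $r/\eps$.
For sufficiently small $\eps$, logarithmically many measurements also suffice for polynomial strict feedforward systems with a smooth bounded global stabilizer.
\end{abstract}

\begin{keywords}
Lower bounds, measurement noise, polynomial extrapolation, practical stabilization, self-triggered control
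\end{keywords}

\section{Introduction}

A self-triggered controller is blind between two measurements.
During this time, the error of the last measurement is propagated by the dynamics.
The sensor has to be queried again before any of the possible states leaves the desired region.
How often this must happen is the subject of this note.

Schmidt, Osinenko and Streif \cite{SOS} consider input-affine systems with input constraints and a control Lyapunov function (CLF).
They derive a sufficient sensor accuracy and a triggering rule under which the state reaches a target ball and stays there.
Lower bounds on the inter-execution time are named as future work.
Unless the drift vanishes, the inter-execution times of their rule are bounded above, so the number of measurements up to time $T$ grows linearly in $T$.

Their standing assumption asks for \emph{global} stabilization by \emph{bounded} inputs.
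For linear systems, this excludes exponential instability, but it admits polynomial instability, as in chains of integrators.
The uncertainty then grows slowly, and old measurements remain useful.
This suggests that much rarer measurements are possible.

Many triggering rules are available \cite{Heemels}, including self-triggered schemes based on set-valued predictions \cite{Brunner,Koegel}.
They provide sufficient conditions.
Necessary conditions for all controllers are known from the theory of data rates and entropy \cite{Tatikonda,Nair}.
These detect exponential growth of the uncertainty, and for polynomially unstable linear systems the resulting bound is zero.
The number of samples needed for an optimal reconstruction of the state at one given time is studied in \cite{Baranowski}.
Here, the state has to be known well enough at \emph{all} late times, from past samples only.
Moving a measurement therefore improves some predictions and impairs others.
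No earlier solution of this scheduling problem is known to the author.

The note makes three contributions.
First, consider a linear system that satisfies the assumption of \cite{SOS} and whose largest Jordan block on the imaginary axis has size $d+1\geq2$.
Let the target radius $r$ and the accuracy $\eps$ satisfy $r/\eps=\Psi_d(q)$, where
\begin{equation}\label{eq:psi}
\Psi_d(q):=\prod_{j=1}^d(q^j+1)+\prod_{j=1}^d(q^j-1)-1 .
\end{equation}
If $q\geq5/2$, no controller can do with fewer than $\log_qT-O(1)$ measurements.
For $d=1$ every $q>1$ is covered, and for $d=2$ every $q\geq2$.
The bound is attained if the free motion preserves the norm on the span of the eigenvectors that belong to the imaginary axis.
This holds in particular if zero is the only eigenvalue there.
The optimal time points can then be fixed in advance, so adapting them to the data saves at most a constant number of measurements in the worst case.

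Second, two-sided bounds are given that need neither norm preservation nor the restriction on $q$.
They hold whenever $r/\eps$ exceeds an explicit constant of the system, and they identify the factor in front of $\log T$ asymptotically as $r/\eps\to\infty$.
Third, $O(\log T)$ measurements are shown to suffice, for small $\eps$, for polynomial strict feedforward systems that satisfy the assumption of \cite{SOS}.
In this case the decay condition is retained.

Several tools are classical.
The duality between worst-case errors and linear formulas comes from optimal recovery \cite{Micchelli}, and the best nodes for a single extrapolation were found in \cite{Hoel}.
Products as in \eqref{eq:psi} occur in the stability analysis of Richardson extrapolation \cite{Sidi}.
Geometric sequences are familiar as solutions of minimax search problems \cite{Gal}.
The main step here is Lemma~\ref{lem:extremal}, which uses a convexity property of the extrapolation error to compare arbitrary time points with geometric ones.

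Section~\ref{sec:problem} states the problem.
Section~\ref{sec:extra} treats the extrapolation of polynomials, and Section~\ref{sec:times} derives the results for linear systems.
Nonlinear systems follow in Section~\ref{sec:nonlinear} and examples in Section~\ref{sec:case}.

Notation: $\norm{\cdot}$ is the Euclidean norm, $\ball_r$ is the closed ball of radius $r$ around the origin, and $\pol$ is the space of real polynomials of degree at most $d$.
Markov's inequality \cite{Borwein} is used in the form $\max_{[0,\tau]}\abs{p'}\leq(2d^2/\tau)\max_{[0,\tau]}\abs p$ for $p\in\pol$.

\section{Problem description}\label{sec:problem}

The plant is
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x(0)=x_0\in\ball_R\subset\R^n,
\end{equation}
with $f$ and $g$ of class $C^1$.
The input takes values in a compact box $\U\subset\R^m$ that has the origin in its interior.
The standing assumption of \cite{SOS} is the following.

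\begin{asm}\label{asm:clf}
There are a $C^1$ feedback $\kappa:\R^n\to\U$, a positive definite and radially unbounded $C^2$ function $V$, and a positive definite $C^1$ function $w$ with $\scal{\nabla V,f+g\kappa}\leq-w$ on $\R^n$.
\end{asm}

Let $r>0$ and $0<\eps\leq R$ be given, and set $\rho:=r/\eps$.
Measurements are taken at time points $0=t_0<t_1<\dots$ and yield
\[
\hat x_k=x(t_k)+e_k,\qquad\norm{e_k}\leq\eps .
\]
A \emph{controller} chooses $t_{k+1}\in(t_k,\infty]$ and a measurable input $u:[t_k,t_{k+1})\to\U$ as arbitrary functions of $\hat x_0,\dots,\hat x_k$.
It is \emph{admissible} if the time points never accumulate and there is a time $T_0$ such that $x(t)\in\ball_r$ for all $t\geq T_0$, all $x_0\in\ball_R$ and all errors.
No decay condition is imposed.
The supremum, over initial states and errors, of the number of measurements in $[0,T]$ is denoted by $N(T)$.
Terms $O(1)$ in bounds on $N(T)$ refer to $T\to\infty$ and may depend on the data and on the controller.

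A linear system $\dot x=Ax+Bu$ satisfies Assumption~\ref{asm:clf} if and only if $(A,B)$ is stabilizable and no eigenvalue of $A$ has a positive real part.
This follows from \cite{SSY} and the converse Lyapunov theorem.
Eigenvalues on the imaginary axis are called \emph{critical}.
Let $E\subset\R^n$ be spanned by the real and imaginary parts of their eigenvectors, and define
\begin{equation}\label{eq:gamma}
\gamma:=\sup\{\norm{e^{At}v}:t\geq0,\ v\in E,\ \norm v=1\}.
\end{equation}
If $E\neq\{0\}$, then $1\leq\gamma<\infty$.
If zero is the only critical eigenvalue, then $E=\ker A$ and $\gamma=1$.
The case of interest is the one in which $e^{At}$ is unbounded.

\begin{asm}\label{asm:lin}
The system is linear, $(A,B)$ is stabilizable, no eigenvalue of $A$ has a positive real part, and the largest Jordan block of a critical eigenvalue has size $d+1\geq2$.
\end{asm}

The free motions in such a block are described by polynomials of degree at most $d$.
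Their extrapolation is therefore considered first.

\section{Computation of the extrapolation error}\label{sec:extra}

For a set $Z$ of nodes $s_0<\dots<s_d$ with Lagrange basis $\ell_0,\dots,\ell_d\in\pol$ and for $t>s_d$, define
\begin{equation}\label{eq:lambda}
\Lambda(Z;t):=\sum_{i=0}^d\abs{\ell_i(t)}=\sum_{i=0}^d\prod_{j\neq i}\frac{t-s_j}{\abs{s_i-s_j}} .
\end{equation}
This is the factor by which errors at the nodes are amplified at $t$.
It increases with $t$ and is invariant under a common scaling of $Z$ and $t$.

For a finite set $Y\subset(-\infty,t)$ with at least $d+1$ points,
\begin{equation}\label{eq:dual}
\max_{\substack{p\in\pol\\ \abs p\leq1\text{ on }Y}}p(t)=\min_{\substack{Z\subset Y\\ \abs Z=d+1}}\Lambda(Z;t).
\end{equation}
Indeed, the dual linear program minimizes $\sum_{s\in Y}\abs{c_s}$ subject to $\sum_sc_sp(s)=p(t)$ for all $p\in\pol$.
A basic optimal solution has at most $d+1$ nonzero entries and is thus a Lagrange formula.

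\begin{lem}\label{lem:value}
For $q>1$, $\Lambda(\{0,q^{-d},\dots,q^{-1}\};1)=\Psi_d(q)$.
\end{lem}
\begin{proof}
Write $\prod_{j=1}^d(1-q^jz)=1-\sum_{i=1}^dc_iz^i$ and set $c_0:=\prod_{j=1}^d(1-q^j)$.
Inserting $z=1,q^{-1},\dots,q^{-d}$ shows that
\[
p(1)=c_0p(0)+\sum_{i=1}^dc_ip(q^{-i})
\]
for $p(t)=1,t,\dots,t^d$.
Hence the $c_i$ are the values of the Lagrange basis at $1$.
The signs of $c_1,\dots,c_d$ alternate, so $\sum_{i=1}^d\abs{c_i}=\prod_{j=1}^d(1+q^j)-1$.
\end{proof}

The next lemma states that nodes which are older than the geometric ones cannot give a smaller error.
This is not automatic, because moving a node into the past may separate it better from its neighbors.
Set
\[
\bar q_1:=1,\qquad\bar q_2:=2,\qquad\bar q_d:=5/2\quad\text{for }d\geq3 .
\]

\begin{lem}\label{lem:extremal}
Let $q>1$ and $q\geq\bar q_d$.
If the nodes $0\leq s_0<\dots<s_d$ of $Z$ satisfy $s_i\leq tq^{i-d-1}$ for $1\leq i\leq d$, then $\Lambda(Z;t)\geq\Psi_d(q)$.
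\end{lem}
\begin{proof}
The proof has three parts.
The gradient of $\Lambda$ is computed first, its signs at the geometric nodes are determined next, and convexity then yields the global bound.
By scaling, let $t=q^{d+1}$.
The geometric nodes are then $s_0^\star=0$ and $s_i^\star=q^i$ for $i\geq1$.

\textbf{Part 1:} The gradient.

For arbitrary nodes, set $b_i:=\prod_{j\neq i}\abs{s_i-s_j}^{-1}$.
Let $p\in\pol$ satisfy $p(s_j)=(-1)^{d-j}$, which is the sign of $\ell_j(t)$.
Then $\Lambda=p(t)$.
Differentiating the interpolation conditions with respect to $s_i$ gives $\partial p/\partial s_i=-p'(s_i)\ell_i$.
Furthermore,
\[
p'(s_i)=\sum_{j\neq i}\big(p(s_j)-p(s_i)\big)\ell_j'(s_i),
\]
where $\ell_j'(s_i)=(-1)^{j-i}b_j/(b_i(s_i-s_j))$.
Only indices with $j-i$ odd contribute, and therefore
\begin{equation}\label{eq:grad}
\frac{\partial\Lambda}{\partial s_i}=-\frac{2\abs{\ell_i(t)}}{b_i}\sigma_i,\qquad
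\sigma_i:=\sum_{j-i\text{ odd}}\frac{b_j}{s_i-s_j}.
\end{equation}
For all nodes, $\sigma_0<0$ and $\sigma_d>0$.

\textbf{Part 2:} At $s^\star$, $\sigma_i\geq0$ holds for $1\leq i<d$.

For $d=1$ there is nothing to show.
For $d=2$, one finds $\sigma_1=q^{-4}(1-(q-1)^{-2})$, which is nonnegative for $q\geq2$.

Let $d\geq3$ and $q\geq5/2$.
The definition of $b_j$ gives
\begin{equation}\label{eq:ratio}
\frac{b_{j+1}}{b_j}=\frac{1-q^{j-d}}{q^j-1}\leq\frac1{q^j-1},\qquad1\leq j<d,
\end{equation}
as well as
\begin{equation}\label{eq:b0}
\begin{split}
\frac{b_0}{b_1}&=\prod_{l=1}^{d-1}(1-q^{-l})\\
&\geq0.6\cdot0.84\cdot\Big(1-\sum_{l\geq3}0.4^l\Big)>0.45 .
\end{split}
\end{equation}
The negative terms of $\sigma_i$ have the indices $j=i+1,i+3,\dots$.
By \eqref{eq:ratio}, the ratio of two consecutive ones is at most $1/(q^2(q^2-1)(q^3-1))<1/400$.
The absolute value of their sum is thus at most
\begin{equation}\label{eq:neg}
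1.01\,\frac{b_{i+1}}{q^i(q-1)} .
\end{equation}

\underline{Case 2.1:} $i\geq2$.
The positive term $b_{i-1}/(q^{i-1}(q-1))$ exceeds \eqref{eq:neg}, since $b_{i+1}\leq b_{i-1}$.

\underline{Case 2.2:} $i=1$.
By \eqref{eq:ratio}, the bound \eqref{eq:neg} is at most $1.01\,b_1/(q(q-1)^2)<0.45\,b_1/q$.
By \eqref{eq:b0}, this is less than the positive term $b_0/q$.

\textbf{Part 3:} Convexity.

In the coordinates $y_i:=\log(t-s_i)$,
\[
\Lambda=\sum_{i=0}^d\exp\Big(-\sum_{j\neq i}\log\abs{1-e^{y_i-y_j}}\Big).
\]
The function $-\log\abs{1-e^y}$ has the second derivative $e^y/(1-e^y)^2>0$ for $y\neq0$.
Hence $\Lambda$ is convex on the convex set $\{y_0>\dots>y_d\}$, and
\[
\Lambda(y)\geq\Lambda(y^\star)+\sum_{i=0}^d\frac{\partial\Lambda}{\partial y_i}(y^\star)\,(y_i-y_i^\star).
\]
By \eqref{eq:grad}, the $i$th summand has the sign of $\sigma_i(s_i^\star-s_i)$, with $\sigma_i$ evaluated at $s^\star$.
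For $i\geq1$ both factors are nonnegative, and for $i=0$ both are nonpositive.
Lemma~\ref{lem:value} gives $\Lambda(y^\star)=\Psi_d(q)$.
\end{proof}

\section{Computation of optimal measurement time points}\label{sec:times}

The control problem is now linked to extrapolation in both directions.

\subsection{A necessary condition}

\begin{lem}\label{lem:nec}
Let Assumption~\ref{asm:lin} hold.
Let $t_k$ be the time points that an admissible controller chooses for $x_0=0$ and vanishing errors.
Then there are $C,\tau_0>0$ such that, for all $\tau\geq\tau_0$ and $p\in\pol$,
\begin{equation}\label{eq:nec}
\max_{[0,\tau]}\abs p\leq\Big(\rho+\frac C\tau\Big)\max_{t_j<\tau}\abs{p(t_j)} .
\end{equation}
In particular, there are infinitely many time points.
\end{lem}
\begin{proof}
Denote the trajectory of this run by $x^0$, and let $\tau>T_0$.
Let $z$ solve $\dot z=Az$ with $\norm{z(t_j)}\leq\eps$ for all $t_j<\tau$.
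Since $t_0=0$, the trajectories $x^0\pm z$ start in $\ball_R$.
They can produce the same measurements as $x^0$ before $\tau$, so both are closed-loop trajectories on $[0,\tau]$.
Both lie in $\ball_r$ on $[T_0,\tau]$, which gives $\norm z\leq r$ there.
By homogeneity, every solution of $\dot z=Az$ satisfies
\begin{equation}\label{eq:free}
\max_{[T_0,\tau]}\norm z\leq\rho\max_{t_j<\tau}\norm{z(t_j)} .
\end{equation}

Choose a Jordan chain with $Av_0=\ii\omega v_0$ and $Av_j=\ii\omega v_j+v_{j-1}$ for $1\leq j\leq d$, taken real if $\omega=0$.
Normalize it by $\max_t\norm{\operatorname{Re}(e^{\ii\omega t}v_0)}=1$.
There is an $L>0$ such that this maximum is attained in every closed interval of length $L$.
For $p\in\pol$,
\[
z(t):=\operatorname{Re}\Big(e^{\ii\omega t}\sum_{j=0}^dp^{(j)}(t)v_j\Big)
\]
solves $\dot z=Az$.
Set $M:=\max_{[0,\tau]}\abs p$ and let $\tau\geq T_0+L+1$.
By Markov's inequality, $p',\dots,p^{(d)}$ are $O(M/\tau)$ on $[0,\tau]$.
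Thus $\norm{z(t_j)}\leq\abs{p(t_j)}+O(M/\tau)$.

Within the distance $T_0+L$ of a maximizer of $\abs p$, there is a $t\in[T_0,\tau]$ with $\norm{\operatorname{Re}(e^{\ii\omega t}v_0)}=1$.
At this time, $\norm{z(t)}\geq M-O(M/\tau)$.
Now \eqref{eq:free} yields $M(1-O(1/\tau))\leq\rho\max_{t_j<\tau}\abs{p(t_j)}$, which is \eqref{eq:nec}.
The last claim follows with $p(t)=t$ and $\tau\to\infty$.
\end{proof}

\subsection{A sufficient condition}

Two issues have to be resolved in order to turn an extrapolation formula into a controller.
The extrapolated measurements are not a trajectory of the system, and corrections must be made with bounded inputs while the state may be close to the boundary of the target ball.

\begin{lem}\label{lem:suf}
Let Assumption~\ref{asm:lin} hold.
For integers $1\leq\mu_1<\dots<\mu_d$, set
\[
F(q):=\Lambda(\{0,q^{-\mu_d},\dots,q^{-\mu_1}\};1).
\]
Let $q>1$ satisfy either $\gamma F(q)<\rho$, or $\gamma F(q)=\rho$ and $F'(q)>0$.
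Then there is an admissible controller whose time points do not depend on the measurements and for which $N(T)\leq\log_qT+O(1)$.
\end{lem}
\begin{proof}
The proof has four parts, in which the time points, an estimate of the free motion, a first correction and the feedback are constructed.
All constants are independent of $k$, of the index $k_0$ chosen below, of $x_0\in\ball_R$ and of the errors.

Split $\R^n=X_c\oplus X_s$ into the critical and the stable subspace of $A$, and let $P_c$ be the projection onto $X_c$ along $X_s$.
Write $A_c:=A|_{X_c}=S+H$, with $S$ semisimple, $H$ nilpotent and $SH=HS$.
Then $e^{St}$ is bounded for $t\in\R$, $H^{d+1}=0$, $E=\ker H$, and $e^{At}=e^{St}$ on $E$.
The orthogonal projection of $\R^n$ onto $E$ is denoted by $\Pi$.

\textbf{Part 1:} The time points.

Choose an increasing sequence with $t_0=0$ and
\begin{equation}\label{eq:tk}
t_k=(1+1/k)\,q^k\quad\text{for all large }k.
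\end{equation}
For large $k$, define
\[
J_k:=\{\lfloor k/2\rfloor,\,k+1-\mu_d,\dots,k+1-\mu_1\}
\]
and $I_k:=[t_k,t_{k+1}+\sqrt{t_{k+1}}]$.
Let $\ell_{k,j}$ be the Lagrange basis for the nodes $t_j$, $j\in J_k$.
With $q_k:=q(1-k^{-2})$,
\[
\frac{t_{k+1-\mu_i}}{t_{k+1}}=q_k^{-\mu_i}+O(k^{-3}),\qquad
\frac{t_{\lfloor k/2\rfloor}}{t_{k+1}}=O(k^{-3}).
\]
The rescaled nodes converge to distinct points.
Hence $\ell_{k,j}=O(1)$ and $\ell_{k,j}'=O(1/t_k)$ on $[0,2t_{k+1}]$.
Since $\Lambda$ is smooth and increases with $t$, the sum $\sum_j\abs{\ell_{k,j}}$ is at most $F(q_k)+O(k^{-3})$ on $I_k$.
In both cases of the lemma, there is thus a $c>0$ such that, for large $k$,
\begin{equation}\label{eq:margin}
\gamma\eps\sum_{j\in J_k}\abs{\ell_{k,j}(t)}\leq r-2ck^{-2},\qquad t\in I_k.
\end{equation}

\textbf{Part 2:} Estimating the free motion.

Write $x=z+x_u$, where $z(t):=e^{At}x_0$ and $x_u(t):=\int_0^te^{A(t-s)}Bu(s)\,\mathrm ds$.
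The controller knows $x_u$, and hence $y_j:=\hat x_j-x_u(t_j)=z(t_j)+e_j$.
At $t_k$, it selects any $v_k$ with
\begin{equation}\label{eq:vk}
\norm{y_j-e^{At_j}v_k}\leq\eps,\qquad0\leq j\leq k.
\end{equation}
Such a vector exists, since $x_0$ is one.
The estimate is
\begin{equation}\label{eq:zk}
\begin{split}
z_k(t):={}&e^{At}v_k\\
&+\sum_{j\in J_k}\ell_{k,j}(t)\,e^{A(t-t_j)}\Pi\big(y_j-e^{At_j}v_k\big).
\end{split}
\end{equation}
The bound on $\ell_{k,j}'$ gives $\dot z_k-Az_k=O(1/t_k)$ on $I_k$.

To bound its error, set $\Delta(t):=e^{At}(x_0-v_k)$.
Then $\norm{\Delta(t_j)}\leq2\eps$ for $0\leq j\leq k$.
For some $\alpha>0$,
\[
\Delta(t)=e^{St}\pi(t)+O(e^{-\alpha t}),
\]
where $\pi(t):=e^{Ht}P_c(x_0-v_k)$ is a polynomial of degree at most $d$.
It satisfies $\pi(t_j)=O(1)$ and $\pi=\sum_{j\in J_k}\ell_{k,j}\pi(t_j)$.
On $[0,2t_{k+1}]$, it follows that $\Delta=O(1)$ and $H\pi=\pi'=O(1/t_k)$.
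So $e^{St}\pi(t)$ is within $O(1/t_k)$ of $E$, and
\[
\Pi\Delta(t_j)=e^{St_j}\pi(t_j)+O(1/t_k),\qquad j\in J_k,
\]
with a remainder in $X_c$.

In the sum in \eqref{eq:zk}, $e^{A(t-t_j)}$ can be replaced by $e^{S(t-t_j)}$, and $y_j-e^{At_j}v_k=\Delta(t_j)+e_j$.
The terms with $\Delta(t_j)$ then add up to $\Delta(t)+O(1/t_k)$ on $I_k$.
Therefore,
\[
z_k(t)-z(t)=\sum_{j\in J_k}\ell_{k,j}(t)\,e^{S(t-t_j)}\Pi e_j+O(1/t_k).
\]
By \eqref{eq:gamma} and \eqref{eq:margin}, for large $k$,
\begin{equation}\label{eq:err}
\norm{z_k-z}\leq r-ck^{-2}\quad\text{on }I_k.
\end{equation}

\textbf{Part 3:} The first correction.

Let $k_0$ be large, set $\tau:=t_{k_0}$, and apply $u=0$ on $[0,\tau)$.
Fix a smooth real function $\psi$ with compact support in $(1,\sqrt q)$, with $\int\psi=1$, and with $\int s^j\psi(s)\,\mathrm ds=0$ for $1\leq j\leq d$.
Define the real function
\[
\psi_\tau(s):=\frac1\tau\,\psi\Big(\frac s\tau\Big)\sum_\omega e^{\ii\omega s},
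\]
where $\ii\omega$ runs through the distinct critical eigenvalues.

The operator $G_\tau:=\int e^{-A_cs}\psi_\tau(s)\,\mathrm ds$ tends to the identity as $\tau\to\infty$.
Indeed, on the generalized eigenspace of $\ii\omega$, the term with frequency $\omega$ equals the identity by the moment conditions.
The other terms tend to zero by repeated integration by parts.

The pair $(A_c,P_cB)$ is controllable.
Hence there are vectors $c_j=O(1)$ in $\R^m$ with
\[
\sum_{j=0}^{n-1}A_c^jP_cBc_j=-G_\tau^{-1}P_cv_{k_0}.
\]
On $[\tau,t_{k_0+1})$, apply $u:=\sum_{j=0}^{n-1}\psi_\tau^{(j)}c_j=O(1/\tau)$.
Integration by parts gives $\int e^{-A_cs}P_cBu(s)\,\mathrm ds=-P_cv_{k_0}$.
At $t=t_{k_0+1}$, the vector $e^{At}v_{k_0}+x_u(t)$ thus has no critical component, and its stable component is $O(1/\tau)$.

\textbf{Part 4:} The feedback.

Redefine $z_{k_0}(t):=e^{At}v_{k_0}$, which is within $O(1)$ of $z$ on $I_{k_0}$ by Part~2.
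For $k>k_0$ and $t\in[t_k,t_{k+1}]$, set
\begin{equation}\label{eq:xi}
\xi:=x_u+(1-\chi_k)z_{k-1}+\chi_kz_k,
\end{equation}
where $\chi_k(t):=\min\{1,(t-t_k)/\sqrt{t_k}\}$.
The function $\xi$ is continuous.
While $\chi_k<1$, the time lies in $I_{k-1}\cap I_k$, where $z_k-z_{k-1}=O(1)$.
Hence $\dot\xi=A\xi+Bu+O(t^{-1/2})$ almost everywhere.

Apply $u=K\xi$ with $A+BK$ Hurwitz.
Since $\xi(t_{k_0+1})=O(1/\tau)$, variation of constants gives $\xi(t)=O(t^{-1/2})$ for $t\geq t_{k_0+1}$.
If $k_0$ is large enough, all inputs therefore lie in $\U$.

For $k\geq k_0+2$, \eqref{eq:err} and the convexity of the norm yield
\[
\norm x\leq\norm{x-\xi}+\norm\xi\leq r-ck^{-2}+O(q^{-k/2})
\]
on $[t_k,t_{k+1}]$.
This is at most $r$ for large $k$, so the controller is admissible.
The bound on $N(T)$ follows from \eqref{eq:tk}.
\end{proof}

\subsection{The minimum number of measurements}

The two conditions meet in the main theorem.

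\begin{thm}\label{thm:main}
Let Assumption~\ref{asm:lin} hold and let $q>1$.
\begin{enumerate}
\item[(a)] If $q\geq\bar q_d$ and $r/\eps\leq\Psi_d(q)$, every admissible controller satisfies $N(T)\geq\log_qT-O(1)$.
\item[(b)] If $r/\eps\geq\gamma\Psi_d(q)$, there is an admissible controller with time points fixed in advance and $N(T)\leq\log_qT+O(1)$.
\end{enumerate}
In particular, if $\gamma=1$ and $r/\eps=\Psi_d(q)$ with $q\geq\bar q_d$, the two bounds agree up to an additive constant.
\end{thm}
\begin{proof}
Statement (b) is Lemma~\ref{lem:suf} with $\mu_i=i$, since then $F=\Psi_d$ by Lemma~\ref{lem:value}, and $\Psi_d'>0$ on $(1,\infty)$.

For (a), take the time points of Lemma~\ref{lem:nec} and consider the record values
\[
a_k:=\max_{j\leq k}t_jq^{-j}.
\]
Suppose that $a_k>a_{k-1}$ for some large $k$.
Set $\tau:=a_{k-1}q^k$ and $\theta:=a_k/a_{k-1}$, so that $t_k=\theta\tau$.
Any $d+1$ points $s_0<\dots<s_d$ among $t_0,\dots,t_{k-1}$ satisfy
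\[
s_i\leq t_{k-1-d+i}\leq\tau q^{i-d-1}.
\]
Lemma~\ref{lem:extremal} thus applies at $\tau$ to every such set $Z$.
Since $\theta\tau-s_j\geq\theta(\tau-s_j)$, \eqref{eq:lambda} gives
\[
\Lambda(Z;t_k)\geq\theta\Lambda(Z;\tau)\geq\theta\Psi_d(q).
\]
By \eqref{eq:dual}, there is a $p\in\pol$ with $\abs{p(t_j)}\leq1$ for all $j<k$ and $p(t_k)\geq\theta\Psi_d(q)$.
Lemma~\ref{lem:nec} yields $\theta\Psi_d(q)\leq\rho+C/t_k$, and hence $\theta\leq1+C/t_k$.
As $t_k\geq a_1q^k$, it follows that
\[
a_k\leq a_{k-1}\big(1+Ca_1^{-1}q^{-k}\big).
\]
This also holds if $a_k=a_{k-1}$.
The product of these factors converges, so $(a_k)$ is bounded.
Thus $t_k=O(q^k)$, which proves (a).
\end{proof}

\begin{rem}
The optimal ratio $q$ in Theorem~\ref{thm:main} depends only on $d$ and $r/\eps$.
The input bounds, the matrix $B$, the stable modes and the shorter Jordan blocks affect only the additive constant.
The controller of Lemma~\ref{lem:suf} is designed for this count alone.
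Its transient can be large, and it does not enforce the decay of a CLF.
\end{rem}

Algorithm~\ref{alg} lists the steps of this controller.

\begin{algorithm}
\caption{Control with geometric time points}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A$, $B$, $\U$, $R$, $r$, $\eps$ with $r/\eps>\gamma(2^d-1)$
\STATE Solve $\gamma\Psi_d(q)=r/\eps$ for $q>1$ and set $\mu_i=i$
\STATE Fix the time points \eqref{eq:tk}, the gain $K$ and the index $k_0$
\STATE Measure at $t_0,\dots,t_{k_0}$ and apply the first correction
\FOR{$k=k_0+1,k_0+2,\dots$}
\STATE Measure at $t_k$
\STATE Compute $v_k$ and $z_k$ from \eqref{eq:vk} and \eqref{eq:zk}
\STATE Apply $u=K\xi$ with $\xi$ from \eqref{eq:xi} until $t_{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

To cover all ratios $\rho>\gamma$, let $q^\star$ be the supremum of those $q>1$ for which some admissible controller satisfies $N(T)\leq\log_qT+O(1)$.

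\begin{thm}\label{thm:all}
Let Assumption~\ref{asm:lin} hold, let $\rho>\gamma$, and set $h:=d(d+1)/2$.
Then
\begin{gather}
\Big(\frac{\rho}{(d+1)\gamma}\Big)^{1/h}\leq q^\star\leq\rho^{1/h},\label{eq:large}\\
1+\frac{1-\gamma/\rho}{2d^2}\leq q^\star\leq1+\frac{\rho-1}{2d^2}.\label{eq:small}
\end{gather}
Consequently, $1/\log q^\star\sim h/\log\rho$ as $\rho\to\infty$.
If $\gamma=1$, then $1/\log q^\star\sim2d^2/\log\rho$ as $\rho\downarrow1$.
\end{thm}
\begin{proof}
For compact $Y\subset\R$, let $\Phi(Y)$ be the maximum of $\prod_{i<j}\abs{s_i-s_j}$ over $s_0,\dots,s_d\in Y$.
Then $\Phi(\lambda Y)=\lambda^h\Phi(Y)$ for $\lambda>0$.

\textbf{Part 1:} Upper bounds.

Let an admissible controller satisfy $N(T)\leq\log_qT+O(1)$.
The time points of Lemma~\ref{lem:nec} then satisfy $\liminf t_k^{1/k}\geq q$.
Set $Y_k:=\{t_0,\dots,t_k\}$ and $\rho_k:=\rho+C/t_k$.
The product $\prod_{i<j}(s_i-s_j)$ belongs to $\pol$ in each variable.
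Applying \eqref{eq:nec} to one variable, or to all variables in turn, gives for large $k$
\[
\Phi(Y_k)\leq\rho_k\Phi(Y_{k-1}),\quad
\Phi([0,t_k])\leq\rho_k^{d+1}\Phi(Y_{k-1}).
\]
Since $\rho_k\to\rho$ and $\Phi([0,t_k])=t_k^h\Phi([0,1])$, it follows that $q^h\leq\rho$.

The Chebyshev polynomial $P$ of degree $d$ satisfies $\abs P\leq1$ on $[-1,1]$ and $P(s)\geq1+d^2(s-1)$ for $s\geq1$.
Inserting $p(t)=P(2t/t_{k-1}-1)$ into \eqref{eq:nec} gives $1+2d^2(t_k/t_{k-1}-1)\leq\rho_k$.
Hence $q\leq1+(\rho-1)/(2d^2)$.

\textbf{Part 2:} Lower bounds.

First, let $q:=1+(1-\gamma/\rho)/(2d^2)$ and $Y:=\{0,q^{-\mu},\dots,q^{-1}\}$, where $\mu\geq d$ is so large that $q^{-\mu}\leq1-1/q$.
Every point of $[0,1]$ is within $1-1/q$ of $Y$.
If $p\in\pol$ and $\abs p\leq1$ on $Y$, Markov's inequality shows that $M:=\max_{[0,1]}\abs p$ satisfies
\[
M\leq1+2d^2(1-1/q)M .
\]
Since $1-1/q<q-1$, this implies $M<\rho/\gamma$.
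By \eqref{eq:dual}, $\gamma\Lambda(Z;1)<\rho$ for some $Z\subset Y$.
Moving the smallest node of $Z$ to zero does not increase $\Lambda$, because $\sigma_0<0$ in \eqref{eq:grad}.
Lemma~\ref{lem:suf} now gives the lower bound in \eqref{eq:small}.

Second, let $q>1$ satisfy $(d+1)\gamma q^h<\rho$, and set $Y:=\{0\}\cup\{q^{-\mu}:\mu=1,2,\dots\}$.
A set $Z\subset Y$ that attains $\Phi(Y)$ contains zero.
Each $\abs{\ell_i(1)}$ is the factor by which the product of distances changes when the $i$th node is replaced by $1$.
As $Y\cup\{1\}=qY$, this factor is at most $q^h$.
Thus $\gamma\Lambda(Z;1)<\rho$, and Lemma~\ref{lem:suf} gives the lower bound in \eqref{eq:large}.
\end{proof}

\begin{rem}
For $d\geq2$, some restriction on $q$ is necessary in Theorem~\ref{thm:main}(a).
Indeed, $\Psi_d(q)\to2^d-1>1$ as $q\downarrow1$, whereas for $\gamma=1$ and such values of $\rho$, \eqref{eq:small} keeps $q^\star$ away from $1$.
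The thresholds $\bar q_d$ are not claimed to be minimal.
\end{rem}

\begin{rem}
The exponent $h$ is the contribution of one Jordan block to the slow entropy of a unipotent flow \cite{KVW}.
There, the contributions of the blocks add up.
Here only the largest block counts, because each measurement covers the whole state.
\end{rem}

\section{A logarithmic bound for nonlinear systems}\label{sec:nonlinear}

For small $\eps$, the logarithmic order is compatible with a decay condition, and it extends beyond linear systems.
System \eqref{eq:sys} is called a \emph{polynomial strict feedforward system} if, for every $i$, the $i$th rows of $f$ and $g$ are polynomials in $x_{i+1},\dots,x_n$ only.
The counting step below is a volume argument in the spirit of the bounds on the eluder dimension of linear classes \cite{Russo}.

\begin{thm}\label{thm:nonlinear}
Let \eqref{eq:sys} be linear or a polynomial strict feedforward system, let Assumption~\ref{asm:clf} hold, and let $r,R>0$ be given.
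Choose $c_0>0$ with $\{V\leq c_0\}\subset\ball_r$.
For every sufficiently small $\eps$, there is an admissible controller with $N(T)=O(\log T)$ under which $\dot V\leq-w/2$ holds at almost all times with $V\geq c_0$.
\end{thm}
\begin{proof}
\textbf{Part 1:} The controller.

Choose $c_1>c_0$ with $\ball_R\subset\{V<c_1\}$.
By compactness, there is an $\bar\eps>0$ such that
\begin{equation}\label{eq:decay}
\scal{\nabla V(x),f(x)+g(x)\kappa(\xi)}\leq-w(x)/2
\end{equation}
whenever $c_0\leq V(x)\leq c_1$ and $\norm{\xi-x}\leq\bar\eps$.
Let $\eps<\bar\eps/2$.

Denote by $x(t;v)$ the solution from $v$ under the applied input.
Let $X_k\subset\ball_R$ be the compact set of initial states that are compatible with $\hat x_0,\dots,\hat x_k$.
At $t_k$, select $v_k\in X_k$ and apply $u(t)=\kappa(x(t;v_k))$.
Let $t_{k+1}$ be the first time after $t_k$ at which
\[
\max_{v\in X_k}\norm{x(t;v)-x(t;v_k)}=\bar\eps,
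\]
or $t_{k+1}=\infty$ if there is none.
This time is determined by the data available at $t_k$.
It exceeds $t_k$, where the maximum is at most $2\eps$.
Since $x_0\in X_k$, \eqref{eq:decay} applies along the true trajectory.
If the time points do not accumulate, the trajectory therefore stays in $\{V\leq c_1\}$, enters $\{V\leq c_0\}$ within a uniform time, and remains there.

\textbf{Part 2:} The number of measurements.

There are a vector $\phi:\R^n\to\R^D$ of monomials and constants $a,C_1$, all independent of the input, such that
\[
x(t;v)=M(t)\phi(v),\qquad\norm{M(t)}\leq C_1(1+t)^a,
\]
with a matrix $M(t)$ that depends on the input.
For feedforward systems, this follows by integrating $x_n,\dots,x_1$ in turn, since $\U$ is bounded.
For linear systems, take $\phi(v)=(1,v)$ and use that $e^{At}$ grows at most polynomially.

Let $C_0$ be the diameter of $\phi(\ball_R)$.
Let $Q_k$ be the symmetric convex body of all $\zeta\in\R^D$ with $\norm\zeta\leq C_0$ and $\norm{M(t_j)\zeta}\leq2\eps$ for $j\leq k$.
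It contains $\phi(v)-\phi(v_k)$ for every $v\in X_k$.
If $t_{k+1}<\infty$, there is thus a unit vector $e$ such that $\zeta\mapsto\scal{e,M(t_{k+1})\zeta}$ has a maximum $\lambda\geq\bar\eps$ on $Q_k$.
Let it be attained at $\zeta^\star$.

Fix $\theta>0$ with $(1-2\theta)\bar\eps>2\eps$.
On the subset $(1-\theta)\zeta^\star+\theta Q_k$ of $Q_k$, this functional is at least $(1-2\theta)\lambda>2\eps$.
The subset is therefore disjoint from $Q_{k+1}$, and
\[
\operatorname{vol}Q_{k+1}\leq(1-\theta^D)\operatorname{vol}Q_k .
\]
On the other hand, $Q_k$ contains the ball of radius $\min\{C_0,\,2\eps C_1^{-1}(1+t_k)^{-a}\}$.
Hence $k=O(\log(2+t_k))$, uniformly over all runs.
This proves the bound on $N(T)$ and excludes accumulation.
\end{proof}

\section{Case study}\label{sec:case}

\subsection{Chains of integrators}

For a chain of $n\geq2$ integrators, $d=n-1$ and $\gamma=1$.
Equation \eqref{eq:psi} gives $\Psi_1(q)=2q-1$, $\Psi_2(q)=2q^3+1$ and $\Psi_3(q)=2(q^6+q^3+q^2+q)-1$.
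By Theorem~\ref{thm:main}, the optimal ratio for the double integrator is
\[
q=\frac{r+\eps}{2\eps}\qquad\text{for all }r>\eps,
\]
and for the triple integrator it is
\[
q=\Big(\frac{r-\eps}{2\eps}\Big)^{1/3}\qquad\text{for all }r\geq17\eps .
\]
The following table uses $r=0.7$ and $\eps=10^{-3}$, the values of the second example in \cite{SOS}.
All three ratios exceed $5/2$ and are thus optimal.
The last row is the asymptotic number of measurements needed for each tenfold increase of $T$.

\begin{center}
\begin{tabular}{c|ccc}
$n$ & $2$ & $3$ & $4$\\ \hline
$q$ & $350.5$ & $7.04$ & $2.62$\\
$1/\log_{10}q$ & $0.39$ & $1.18$ & $2.39$
\end{tabular}
\end{center}

\subsection{A system that needs linearly many measurements}

Assumption~\ref{asm:clf} alone does not permit a sublinear count.
This is seen by applying the classical volume argument (cf.\ \cite{Tatikonda,Nair}) to the second example of \cite{SOS}, with a smaller target ball than the one used there.
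In that example, $n=3$, $g$ is constant, and
\[
\operatorname{div}f=\tfrac9{20}-\tfrac38(2x_1+x_2)^2-\tfrac3{16}(x_2+2x_3)^2 .
\]
For $r<0.4$, $\operatorname{div}f\geq\beta:=\tfrac9{20}-\tfrac{45}{16}r^2>0$ holds on $\ball_r$.

Fix an admissible controller and the data that it receives up to $T_0$ for $x_0=0$ and vanishing errors.
All sufficiently small initial states are compatible with these data, so the set of possible states at $T_0$ has positive volume.
From then on, this set lies in $\ball_r$, and between measurements its volume grows at least at the exponential rate $\beta$.
At a measurement, averaging over $\hat x\in\ball_{r+\eps}$ shows that some outcome retains at least the fraction $(1+\rho)^{-3}$ of the volume.
Choosing such an outcome each time yields
\[
N(T)\geq\frac{\beta\,T}{3\log(1+\rho)}-O(1).
\]

\section{Conclusion}

The number of noisy measurements needed to remain in a target ball was investigated for exact models without disturbances.
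Under the assumption of \cite{SOS}, linear growth in time cannot be avoided in general.
For the polynomially unstable linear systems covered by that assumption, the optimal growth is logarithmic whenever $r>\gamma\eps$.
If $\gamma=1$ and $r/\eps=\Psi_d(q)$ with $q>1$ and $q\geq\bar q_d$, the minimum is $\log_qT$ up to an additive constant, and time points fixed in advance attain it.

The exact ratio remains open for $\gamma>1$ and for ratios $r/\eps$ below $\Psi_d(\bar q_d)$.
It also remains to decide which nonlinear feedforward systems need logarithmically many measurements, and with which constant.

\end{document}
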